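# Moment models of analytic multi-agent systems: A dimension-free partition law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many moments are needed to predict a large group of interacting agents, uniformly in the dimension of an agent's state. The agents are deterministic and confined to a compact set, and their dynamics is holomorphic and bounded on a fixed complex neighborhood of that set. The interaction is a sum of separable terms whose sizes $\sigma_r$ satisfy $\sum\sigma_r^q<\infty$ for some $q<1$. On a fixed horizon, the worst-case number of moments needed to predict an analytic observable within $\varepsilon$ lies between $\mathcal N(c\log\frac1\varepsilon)$ and $\mathcal N(C\log\frac1\varepsilon)$, where $\mathcal N$ is an explicit partition function. This gives $\exp\Theta(\sqrt{\log(1/\varepsilon)})$ for interactions of finite rank, and $\varepsilon^{-1/(\beta-1)+o(1)}$ when $\sigma_r\asymp r^{-\beta}$. The upper bounds are attained with explicit kernel functions, both by a quadratic system and by every realizable closure for as long as its solution exists. The lower bounds hold for arbitrary continuous kernels and arbitrary predictors. We also give corresponding upper and lower bounds for reconstructing a low-dimensional marginal in the Wasserstein distance. For finite rank this takes $\exp\Theta(\log^2(1/\varepsilon))$ moments.

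## I. Introduction

In many large populations the individuals are complicated but communicate through few signals. A neuron has many gating variables and parameters, yet it acts on the others through a synaptic current. A vehicle has many internal states, yet its neighbors react mainly to its position. One would like the size of a macroscopic model to be set by the communication, and not by the number or the dimension of the agents.

A group of identical agents $x_1,\dots,x_N\in\mathbb R^d$ is described by the measure $\mu=\frac1N\sum_i\delta_{x_i}$, which solves a Vlasov equation [2]. Zhang, Ringh, Hu and Karlsson [1] proposed to replace this equation by a quadratic ODE for the moments
$$m_k=\int\phi_k\,d\mu,\qquad k=1,\dots,M.$$
They bounded the error in terms of residuals and logarithmic norms. They left open how the kernel functions $\phi_k$ should be chosen optimally, noting that the answer may depend on the macroscopic quantity to be recovered. The question is most pressing for large $d$, since polynomials of degree $k$ already give $\binom{k+d}{d}$ moments.

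Exact reductions are available under Lie-algebraic conditions [3]–[5]. Random projections [6] and sampling [7] mitigate the dependence on $d$, but sampling uses of order $\varepsilon^{-2}$ agents for accuracy $\varepsilon$. For a system with finitely many inputs, truncating the Chen–Fliess series gives a bilinear model of size $\varepsilon^{-C}$ on horizons short enough for the series to converge [8]. Such models can be compressed numerically [9]. We know of no published result that determines the number of moments needed for interacting agents uniformly in $d$.

In this work we answer the question, in the worst-case sense, for analytic agents on a fixed horizon. Write the interaction as $g(x,y)=\sum_{r\ge1}f_r(x)b_r(y)$, where the $r$th *channel* has size $\sigma_r$, and put $n=\log(1/\varepsilon)$. Under Assumptions 1 and 2 below, the least $M$ that suffices for all systems in all dimensions is as follows.

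| Channel sizes | Analytic observable | Marginal distribution |
|---|---|---|
| finitely many channels | $\log M\asymp n^{1/2}$ | $\log M\asymp n^{2}$ |
| $\log(1/\sigma_r)\asymp r^{1/p}$ | $\log M\asymp n^{(p+1)/(p+2)}$ | $\log M\asymp n^{p+2}$ |
| $\sigma_r\asymp r^{-\beta}$, $\beta>1$ | $M=\varepsilon^{-1/(\beta-1)+o(1)}$ | $\log\log M\asymp n$ |

In the first two rows the error in an observable thus decays faster than every power of $M$, with constants independent of $d$ and $N$. The reason is that the population generates its own input, and this input is analytic in time. The kernels only have to capture the response of an agent to analytic inputs, and the terms of that response are indexed by partitions.

Several tools are borrowed. The estimates of Taylor coefficients follow Cohen, DeVore and Schwab [10], [11], and partition counts occur in the approximation of analytic functions in [12]. Summation by a conformal map is classical. It is used for partition functions in [13] and for Carleman linearization in [14]. Our memory variables are a form of the scaled Legendre memory of Gu et al. [15]. The lower bounds apply standard duality and width arguments [16] to a population constructed for the purpose.

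Section II fixes the class of systems. Section III constructs the kernels and the models, Section IV gives the lower bounds, and Section V treats reconstruction. Section VI concludes, and the longer proofs are collected in the appendix.

## II. Background

Let $|\cdot|$ be any norm on $\mathbb C^d$, let $K\subset\mathbb R^d$ be compact, and put $K_\rho=\{z\in\mathbb C^d:\operatorname{dist}(z,K)<\rho\}$. By $\mathcal H$ we denote the holomorphic functions on $K_1$ that are bounded by $1$ and real at real points. We write $\mathcal P(K)$ for the probability measures on $K$, and $\langle h,\mu\rangle=\int h\,d\mu$.

### A. Agents coupled through channels

We consider the system
$$\dot x_i=f_0(x_i)+\frac1N\sum_{k=1}^Ng(x_i,x_k),\qquad g(x,y)=\sum_{r\ge1}f_r(x)b_r(y).\tag{1}$$
Put $b_0=1$ and $L_r=f_r\cdot\nabla$. Fix a horizon $T>0$, a number $q\in(0,1)$, and weights $\sigma_r\geq 0$ with
$$\sigma_0,\sigma_1>0,\qquad\sum_{r\ge0}\sigma_r\le1,\qquad\sum_{r\ge0}\sigma_r^q<\infty .$$
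Channels with $\sigma_r=0$ are discarded.

**Assumption 1.** Each $b_r$ belongs to $\mathcal H$. Each $f_r$ is holomorphic on $K_1$, is real at real points, and satisfies $|f_r|\le\sigma_r$.

**Assumption 2.** Let $U=\{(\langle b_r,\nu\rangle)_{r\ge0}:\nu\in\mathcal P(K)\}$. For every measurable $v$ with values in $U$, the set $K$ is forward invariant under $\dot x=\sum_rv_r(t)f_r(x)$.

A system satisfying both assumptions is called *admissible*. Any $\mu_0\in\mathcal P(K)$ then generates a unique solution $\mu_t$ of the Vlasov equation (cf. [2]). It is the image of $\mu_0$ under the flow $\Phi_{0,t}$ of
$$\dot x=\sum_{r\ge0}u_r(t)f_r(x),\qquad u_r(t)=\langle b_r,\mu_t\rangle.\tag{2}$$
For empirical measures, (2) is exactly (1).

Unless otherwise stated, the positive constants $c$ and $C$, and the threshold implicit in "small $\varepsilon$", depend only on $\sigma$, $q$ and $T$. Throughout, $n=\log(1/\varepsilon)$.

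**Remark 1.** The unit radius and the bound $\sum\sigma_r\le1$ are normalizations of the norm and of time. Constant parameters of heterogeneous agents can be included in the state.

As an example, suppose that $g(x,y)=\mathsf g(x,\Pi(y))$, where the holomorphic signal $\Pi$ maps $K_1$ into a product of $p$ Bernstein ellipses. Suppose that $\mathsf g$ is holomorphic and bounded on $K_1$ times a product of strictly larger ellipses. A Chebyshev expansion then gives $\sigma_r\le Ce^{-cr^{1/p}}$, with constants determined by $p$, the ellipses and the bound.

### B. A partition function

Give each pair $i=(r,j)$, with $r\ge1$ and $j\ge0$, the weight
$$w_i=1+j+\log(1/\sigma_r).$$
Let $\mathcal N(a)$ be the number of finite multisets of pairs with total weight at most $a$, including the empty one. Thus $\mathcal N$ counts partitions whose parts are colored by the channels, with a surcharge for weak channels.

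**Lemma 1.**

(a) $\mathcal N(a)^2\le\mathcal N(4a)$ and $\mathcal N(a)\ge a-\log(1/\sigma_1)$.

(b) There are at least $\mathcal N(a)$ sets of *distinct* pairs with total weight at most $2a$.

(c) If $\log(1/\sigma_r)\asymp r^{1/p}$ with $p>0$, then $\log\mathcal N(a)\asymp a^{(p+1)/(p+2)}$ as $a\to\infty$. For finitely many channels the same holds with $p=0$.

*Proof.* Given in Appendix A.

### C. Summing a Taylor series along a segment

**Lemma 2** (cf. [13]). For each $\rho_1>0$ there are $\varrho>1$ and real numbers $\gamma_{k,l}$ with the following property. If $F$ is holomorphic and bounded by $1$ within distance $\rho_1$ of $[0,1]$, and has Taylor coefficients $F_l$ at $0$, then
$$\Big|F(1)-\sum_{l\le k}\gamma_{k,l}F_l\Big|\le\frac{\varrho^{-k}}{\varrho-1}.$$

*Proof.* For $0<a<1$ put $\ell=-\log(1-a)$ and $\varphi(z)=-\ell^{-1}\log(1-az)$. Then $\varphi(0)=0$ and $\varphi(1)=1$. On $|z|\le\varrho<1/a$ we have
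$$|\operatorname{Im}\varphi|\le\frac{\pi}{2\ell},\qquad-\frac{\log2}{\ell}\le\operatorname{Re}\varphi\le\varphi(\varrho).$$
Take first $a$ and then $\varrho$ close to $1$. Then $F\circ\varphi$ is holomorphic and bounded by $1$ on this disc. Its Taylor polynomial of degree $k$, evaluated at $1$, is the required sum. ∎

## III. Representing analytic systems by moments

### A. Choosing the kernel functions

We first describe the response of one agent to a prescribed input, with time rescaled to $[0,1]$. An *input* is a sequence $v=(v_r)$ of complex functions on $[0,1]$, with $v_0$ constant and
$$\|v\|=\sum_r\sigma_r\|v_r\|_{L_2[0,1]}<\infty.$$
Let $X(s;x,v)$ solve $X'=\sum_rv_r(s)f_r(X)$ with $X(0)=x$. Let $\mathcal V$ be the set of inputs $tv$, where $0\le t\le T$ and $v$ takes values in $U$. This set is convex, contains $0$, and lies in the ball of radius $T$. Put $\rho=e^{-2T}/4$.

**Lemma 3.** Let $v^0\in\mathcal V$ and $x^0\in K$. If $\|v-v^0\|<\rho$ and $|x-x^0|<\rho$, then $X(\cdot\,;x,v)$ exists on $[0,1]$, depends holomorphically on $(x,v)$, and satisfies
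$$|X(s;x,v)-X(s;x^0,v^0)|\le e^{2T}\big(|x-x^0|+\|v-v^0\|\big)<\tfrac12 .$$

*Proof.* The reference trajectory $X^0$ stays in $K$ by Assumption 2. By Cauchy's estimate, $f_r$ is $2\sigma_r$-Lipschitz on every ball of radius $1/2$ centered in $K$. While $|X-X^0|\le1/2$, we therefore have
$$|(X-X^0)'|\le\sum_r\sigma_r|v_r-v_r^0|+2T|X-X^0|.$$
Grönwall's inequality gives the estimate, and hence existence. Holomorphic dependence follows from local Picard iteration. ∎

Let $p_j$ be the orthonormal Legendre polynomials on $[0,1]$. We identify an input with its coefficients $\zeta$, defined by $v_r=\sum_j\zeta_{r,j}p_j$ and indexed by
$$\mathcal I=\{(0,0)\}\cup\{(r,j):r\ge1,\ j\ge0\}.$$
Note that $\|\zeta\|\le\sum_{r,j}\sigma_r|\zeta_{r,j}|$.

For $h\in\mathcal H$ define the *response* $G_h(\zeta,x)=h(X(1;x,\zeta))$. It is holomorphic and bounded by $1$ for $\operatorname{dist}(\zeta,\mathcal V)<\rho$ and $x\in K_\rho$. Moreover,
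$$|G_h(\zeta,x)-G_h(\zeta^0,x)|\le2e^{2T}\|\zeta-\zeta^0\|\tag{3}$$
whenever $x\in K$, $\zeta^0\in\mathcal V$ and $\|\zeta-\zeta^0\|<\rho$.

For a solution of (2) and $0\le s\le t\le T$, let $\zeta(s,t)\in\mathcal V$ be the input $y\mapsto(t-s)\,u(s+(t-s)y)$. Then
$$G_h(\zeta(s,t),\cdot)=h\circ\Phi_{s,t}.\tag{4}$$
Inputs generated in this way have rapidly decaying coefficients.

**Lemma 4.** There are $C_0,\kappa>0$, depending only on $T$, such that for every $\mu_0$,
$$|\zeta_{r,j}(s,t)|+|\partial_s\zeta_{r,j}(s,t)|\le C_0e^{-\kappa j}.$$

*Proof.* Given in Appendix B.

We regard a finitely supported multi-index $\alpha$ on $\mathcal I$ as a multiset, and put $[\alpha]=\sum j\,\alpha_{r,j}$. A set of multi-indices is *lower* if it is closed under deleting an element and under replacing an element $(r,j)$, $j\geq1$, by $(r,j-1)$.

Our kernel functions are the Taylor coefficients of the response at $\zeta=0$. Iterating the identity $h(X(s))=h(x)+\int_0^s\sum_rv_r\,(L_rh)(X)$ shows that the coefficient of $\zeta^\alpha$ is
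$$\phi_{h,\alpha}=\sum\Big(\int_{0<s_1<\dots<s_k<1}p_{j_1}(s_1)\cdots p_{j_k}(s_k)\,ds\Big)L_{r_1}\cdots L_{r_k}h.\tag{5}$$
Here the sum runs over the distinct orderings $(r_1,j_1),\dots,(r_k,j_k)$ of $\alpha$. The Taylor series itself may diverge at the inputs of interest, but a reweighted finite part of it is accurate.

Put $\kappa_1=(1-q)\kappa$, and for $B\ge1$ let
$$\mathcal D_B=\big\{\zeta:\ \operatorname{dist}(\zeta,\mathcal V)\le\rho/16,\ \ |\zeta_{r,j}|\le Be^{-\kappa_1j}\text{ for all }(r,j)\big\}.$$

**Lemma 5.** Let $0<\theta\le1$ and $\ell=2+\log(1/\theta)$. There are a finite lower set $\Gamma(\theta)$ and real numbers $\gamma_\alpha$, depending only on $\sigma,q,T,B,\theta$, with the following properties. For every admissible system and every $h\in\mathcal H$, the polynomial
$$P_h^\theta(\zeta,x)=\sum_{\alpha\in\Gamma(\theta)}\gamma_\alpha\phi_{h,\alpha}(x)\zeta^\alpha$$
satisfies
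$$|G_h-P_h^\theta|\le4\theta^{1-q}\quad\text{on }\mathcal D_B\times K_\rho.\tag{6}$$
Furthermore, with $C$ depending also on $B$,
$$|\Gamma(\theta)|\le\ell^C\min\{\theta^{-q},\mathcal N(C\ell)\},\qquad\max_{\alpha\in\Gamma(\theta)}[\alpha]\le C\ell.\tag{7}$$

*Proof.* Given in Appendix C.

### B. A quadratic model

By a *quadratic moment model* of order $M$ we mean a system of the form used in [1],
$$\dot m=Am+\mathbb B(m),\qquad m(0)=\int_K\phi\,d\mu_0,\tag{8}$$
together with a linear output. Here $\mathbb B$ is a quadratic map and $\phi:K\to\mathbb R^M$ is continuous. Components of $\phi$ may be constant or zero, and they are counted in $M$.

Polynomial responses can be realized in this form. Let $\mathcal J\subset\mathcal I$ be finite. Let $h$ range over a finite list of observables that contains $b_r$ for every channel $r\ge1$ occurring in $\mathcal J$. For each $h$, let $Q_h(\eta,x)$ be a polynomial in $\eta\in\mathbb R^{\mathcal J}$, with coefficients continuous in $x$ and exponents in a finite lower set $\Gamma_h$. Put $\bar Q_h(\eta)=\int Q_h(\eta,x)\,d\mu_0(x)$.

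For $t_0>0$ consider the system
$$\dot\eta_{r,j}=\bar u_r-\frac{j}{t+t_0}\eta_{r,j},\qquad\eta(0)=0,\qquad\bar u_0=1,\quad\bar u_r=\bar Q_{b_r}(\eta).\tag{9}$$
Its variables store the past of the input:
$$\eta_{r,j}(t)=\int_0^t\Big(\frac{s+t_0}{t+t_0}\Big)^j\bar u_r(s)\,ds.\tag{10}$$

**Lemma 6.** On the interval of existence of (9), the functions $\bar Q_h(\eta(t))$ are linear outputs of a quadratic moment model of order at most
$$1+\sum_h|\Gamma_h|\Big(1+\max_{\alpha\in\Gamma_h}[\alpha]\Big).$$
The vector field and the outputs of this model depend only on the index sets.

*Proof.* For $\alpha\in\Gamma_h$, take the monomials $\eta^{\alpha'}$ of $\partial^\alpha\bar Q_h$ with $[\alpha']=l$, and let $m_{h,\alpha,l}$ be their sum at $\eta(t)$. Put $\chi=1/(t+t_0)$. The operator $\sum j\,\eta_{r,j}\,\partial/\partial\eta_{r,j}$ multiplies each of these monomials by $l$. The chain rule therefore gives
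$$\dot m_{h,\alpha,l}=\sum_{(r,j)\in\mathcal J}\bar u_r\,m_{h,\alpha+e_{r,j},\,l-j}-l\chi\,m_{h,\alpha,l},\qquad\dot\chi=-\chi^2.\tag{11}$$
Terms with $l<j$ or $\alpha+e_{r,j}\notin\Gamma_h$ vanish.

We have $\bar Q_h(\eta)=\sum_lm_{h,0,l}$. Hence each $\bar u_r$ with $r\ge1$ is linear in $m$, and (11) is autonomous and quadratic. Its initial values are the moments of the kernels $\partial^\alpha_\eta Q_h(0,\cdot)$ for $l=0$, of the zero kernel for $l>0$, and of the constant $1/t_0$ for $\chi$. ∎

Combining Lemmas 5 and 6 with a stability estimate gives the first main result.

**Theorem 7.** For small $\varepsilon$ there are an integer
$$M\le\min\big\{\mathcal N(Cn),\ n^C\varepsilon^{-q/(1-q)}\big\},\tag{12}$$
a vector field $Am+\mathbb B(m)$ on $\mathbb R^M$, and a vector $\mathsf c$, all depending only on $\sigma,q,T,\varepsilon$, with the following property. For every admissible system, in any dimension, and every $\psi\in\mathcal H$, there are analytic kernels $\phi_1,\dots,\phi_M$ such that for every $\mu_0\in\mathcal P(K)$ the solution of (8) exists on $[0,T]$ and
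$$\sup_{0\le t\le T}\big|\mathsf c^{\top}m(t)-\langle\psi,\mu_t\rangle\big|\le\varepsilon .$$

*Proof.* Given in Appendix D.

The same ODE thus serves all admissible systems. The dynamics of the agents enters only through the kernels, which are constants or linear combinations of the functions (5).

**Remark 2.** Theorem 7 concerns the output. The internal coordinates of (11) start at moments of $\mu_0$, but they are not claimed to follow the corresponding moments of $\mu_t$. The next subsection treats models whose state is a moment vector at all times.

### C. Realizable closures

The usual way to close moment equations is to choose a probability measure with the current moments, and to evaluate the missing terms with it. Maximum entropy closures [17] and quadrature closures are of this kind. With the kernels (5), the choice of measure is immaterial.

**Theorem 8.** Let the system be admissible, let $\psi\in\mathcal H$, and let $\varepsilon$ be small. There is a space $V$, spanned by kernels of the form (5) and with dimension bounded as in (12), that has the following property. Let $\mu_0\in\mathcal P(K)$ and $\bar T\le T$. Let $\bar\mu_t\in\mathcal P(K)$ be any weakly measurable family such that
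$$\langle\varphi,\bar\mu_t\rangle=\langle\varphi,\mu_0\rangle+\int_0^t\sum_r\langle b_r,\bar\mu_s\rangle\langle L_r\varphi,\bar\mu_s\rangle\,ds\tag{13}$$
for all $\varphi\in V$ and $t\in[0,\bar T]$. Then $|\langle\psi,\bar\mu_t-\mu_t\rangle|\le\varepsilon$ on $[0,\bar T]$.

*Proof.* Given in Appendix E.

**Remark 3.** By Carathéodory's theorem, every finite group contains at most $\dim V+1$ agents which, suitably weighted, have the same moments in $V$ as the whole group. Their own evolution satisfies (13). This weighted subgroup therefore reproduces $\langle\psi,\mu_t\rangle$ within $\varepsilon$, and it is selected from the initial data alone.

## IV. Optimality of the number of moments

We say that a quantity is *predicted within $\varepsilon$ from $M$ moments* if there are continuous kernels $\phi_1,\dots,\phi_M$, and an arbitrary function of $\int\phi\,d\mu_0$, that approximate it within $\varepsilon$ for every $\mu_0\in\mathcal P(K)$. The kernels and the function may depend on the system. This notion covers every deterministic model that sees $\mu_0$ only through $M$ moments.

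**Theorem 9.** Let $\varepsilon$ be small.

(a) There is an admissible polynomial system, with a linear observable $\psi\in\mathcal H$, for which predicting $\langle\psi,\mu_T\rangle$ within $\varepsilon$ requires at least $\mathcal N(cn)$ moments.

(b) If $\sigma_r\asymp r^{-\beta}$ with $\beta>1$, there is such a system that requires at least $c\,\varepsilon^{-1/(\beta-1)}$ moments.

*Proof.* Given in Appendix F.

Let $M^*(\varepsilon)$ be the least $M$ such that, for every admissible system and every $\psi\in\mathcal H$, the curve $t\mapsto\langle\psi,\mu_t\rangle$ on $[0,T]$ is predicted within $\varepsilon$ from $M$ moments.

**Corollary 10.** For small $\varepsilon$,
$$\mathcal N(cn)\le M^*(\varepsilon)\le\mathcal N(Cn).$$
In particular:

(i) for finitely many channels, $\log M^*\asymp\sqrt n$;

(ii) if $\log(1/\sigma_r)\asymp r^{1/p}$, then $\log M^*\asymp n^{(p+1)/(p+2)}$;

(iii) if $\sigma_r\asymp r^{-\beta}$ with $\beta>1$, then $M^*=\varepsilon^{-1/(\beta-1)+o(1)}$.

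The same statements hold when only quadratic moment models are allowed.

*Proof.* Combine Theorems 7 and 9 with Lemma 1(c). For (iii), let $q$ decrease to $1/\beta$ in (12). ∎

In case (iii), of order $\varepsilon^{-1/(\beta-1)}$ channels must be kept just to make the remaining $\sigma_r$ sum to $\varepsilon$. Predicting the full nonlinear evolution therefore has the same exponent as truncating the interaction.

**Remark 4.** The dimension of the examples grows as $\varepsilon\to0$. It is $O(n)$ in case (i) and $O(n^{p+1})$ in case (ii). For a fixed dimension, fewer moments may suffice. For continuous predictors, the lower bounds also apply when accuracy is required only for the empirical measures of all finite groups, since these are weakly dense.

## V. Reconstructing marginal distributions

The last step of the method in [1] recovers a distribution by convex optimization. We consider the distribution $\Pi_\#\mu_t$ of a low-dimensional output such as position. Let $\Pi:K\to[-1,1]^{d_0}$ be $1$-Lipschitz, where the cube carries the maximum norm, and let $W_1$ be the corresponding Wasserstein distance.

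The cost of reconstruction is governed by the effective rank
$$R(a)=\#\{r\ge1:\sigma_r\ge e^{-a}\}.$$
In this section constants may also depend on $d_0$.

Put $k=\lceil4/\varepsilon\rceil$ and $J=(2k+1)^{d_0}$. Let $H_1,\dots,H_J$ be the tensor-product hat functions on the grid of mesh $1/k$ in the cube. Given numbers $\bar c_l(t)$, consider the convex feasibility problem
$$\nu\in\mathcal P([-1,1]^{d_0}),\qquad|\langle H_l,\nu\rangle-\bar c_l(t)|\le\frac{\varepsilon}{4J},\quad l=1,\dots,J.\tag{14}$$

**Theorem 11.** Let $\varepsilon$ be small.

(a) For every admissible system and every such $\Pi$, there is a quadratic moment model of order at most $\exp(Cn^2R(Cn))$, with linear outputs $\bar c_l(t)$, that has the following property. For all $\mu_0\in\mathcal P(K)$ and $t\in[0,T]$, problem (14) is feasible, and each of its solutions satisfies $W_1(\nu,\Pi_\#\mu_t)\le\varepsilon$.

(b) There is an admissible polynomial system, with a linear $\Pi$, for which predicting $\Pi_\#\mu_T$ within $\varepsilon$ in $W_1$ requires at least $\exp(cn^2R(cn))$ moments.

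*Proof.* Given in Appendix G.

The dependence on the macroscopic quantity anticipated in [1] is therefore substantial. With a single channel, an analytic observable needs fewer moments than any power of $1/\varepsilon$. In the worst case, even a one-dimensional marginal needs more than any power.

## VI. Conclusions and future directions

For analytic agents on a fixed horizon, the worst-case number of moments is governed by the decay of the interaction channels and is bounded independently of the state dimension. The kernels (5) attain the optimal growth for analytic observables, in the sense of Corollary 10. At this level of precision, nothing is lost by requiring the model to be quadratic.

The results count moments and do not measure the cost of evaluating the kernels. Our constants also grow very quickly with $T$, and we have not studied numerical conditioning. Natural next questions are the correct dependence on the horizon, bounds uniform in time for contracting populations, and the corresponding law for agents driven by independent noise.

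## Appendix

### A. Proof of Lemma 1

(a) Given two multisets, send each $(r,j)$ in the first to $(r,2j)$ and each $(r,j)$ in the second to $(r,2j+1)$. Taking the union is injective, and each weight is at most doubled. The second inequality follows by counting the empty multiset and the singletons $(1,j)$.

(b) We use Glaisher's correspondence between odd and distinct parts. If $(r,j)$ has multiplicity $\sum_{k\in E}2^k$, replace its copies by the pairs $(r,j')$ with $j'+1=2^k(2j+1)$, $k\in E$. This map is injective and produces distinct pairs. Since $w_{r,j'}\le2\cdot2^kw_{r,j}$, the total weight is at most doubled.

(c) There are $\asymp L^{p+1}$ pairs of weight at most $L$, and every subset of them has total weight at most $CL^{p+2}$. This gives the lower bound.

For the upper bound, note that $\sum_ie^{-yw_i}\le Cy^{-p-1}$ for all $y>0$. Since $\mathcal N(a)\le e^{ya}\prod_i(1-e^{-yw_i})^{-1}$, we get
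$$\log\mathcal N(a)\le ya+\sum_{k\ge1}\frac1k\sum_ie^{-kyw_i}\le ya+Cy^{-p-1}.$$
Take $y=a^{-1/(p+2)}$. ∎

### B. Proof of Lemma 4

Fix $t_1\ge0$. Consider the continuous maps $Y(x,z)$ on $K\times\{|z|\le1/8\}$ that are holomorphic in $z$ and satisfy $|Y-x|\le1/2$. Define an operator on them by
$$Y\mapsto x+\int_0^z\sum_rf_r(Y(x,z'))\int_Kb_r(Y(y,z'))\,d\mu_{t_1}(y)\,dz'.$$
The integrand is bounded by $1$, and by Cauchy's estimate it is $4$-Lipschitz in $Y$ for the supremum norm. The operator therefore preserves this class and is a contraction.

For real $z\ge0$ its fixed point equals $\Phi_{t_1,t_1+z}(x)$, by uniqueness. So the restriction of $u_r$ to $[t_1,t_1+1/8)$ extends holomorphically, with bound $1$, to the disc of radius $1/8$ about $t_1$. Since $t_1$ is arbitrary, $u_r$ is real analytic on $(0,\infty)$, and the extensions agree on overlaps. Thus $u_r$ is holomorphic and bounded by $1$ within distance $1/8$ of $[0,T]$.

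Consequently, $y\mapsto(t-s)u_r(s+(t-s)y)$ and its $s$-derivative are holomorphic and uniformly bounded within distance $1/(16T)$ of $[0,1]$. By Bernstein's theorem they are within $Ce^{-\kappa j}$ of polynomials of degree less than $j$. Orthogonality then bounds their $j$th Legendre coefficients. ∎

### C. Proof of Lemma 5

*Splitting the variables.* For $i=(r,j)$ put
$$\lambda_i=\frac{16eB}{\rho}\,\sigma_re^{-\kappa_1j}.$$
Choose $k_0$ such that $\sum_{i\notin\mathcal I_0}\lambda_i^q\le1/2$, where $\mathcal I_0=\{(r,j)\in\mathcal I:r,j\le k_0\}$. In particular, $\lambda_i\le1/2$ outside $\mathcal I_0$.

Write $\zeta=\zeta'+\zeta''$, with $\zeta'$ supported on $\mathcal I_0$ and $\zeta''$ on its complement. If $\zeta\in\mathcal D_B$, then $\sum_{i\notin\mathcal I_0}\sigma_r|\zeta_i|\le\rho/16$. Hence $\operatorname{dist}(\zeta',\mathcal V)\le\rho/8$.

*The variables outside $\mathcal I_0$.* Suppose that $\operatorname{dist}(\zeta',\mathcal V)<\rho/2$ and $x\in K_\rho$. For $\alpha$ supported outside $\mathcal I_0$, let $g_\alpha(\zeta',x)$ be the Taylor coefficient of $G_h(\zeta'+\cdot\,,x)$ at $0$. Cauchy's inequality on the polydisc with radii $\rho\alpha_i/(16|\alpha|\sigma_r)$ gives
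$$|g_\alpha|\le c_\alpha:=\prod_{i:\alpha_i>0}\Big(\frac{16\sigma_r|\alpha|}{\rho\alpha_i}\Big)^{\alpha_i}.$$
Since $k!\le k^k\le e^kk!$, for $\zeta\in\mathcal D_B$ we have
$$c_\alpha|\zeta^\alpha|\le\frac{|\alpha|!}{\alpha!}\lambda^\alpha,\qquad\sum_\alpha\frac{|\alpha|!}{\alpha!}\lambda^{q\alpha}=\sum_{k\ge0}\Big(\sum_{i\notin\mathcal I_0}\lambda_i^q\Big)^k\le2.\tag{15}$$

It follows that $G_h(\zeta,x)=\sum_\alpha g_\alpha(\zeta',x)\zeta^\alpha$ on $\mathcal D_B\times K_\rho$. Indeed, this is Taylor's theorem when $\zeta''$ has finite support, and the general case follows by continuity and dominated convergence. By (15), the terms with $\lambda^\alpha<\theta$ contribute at most $2\theta^{1-q}$.

*The variables in $\mathcal I_0$.* Let $\zeta\in\mathcal D_B$, and let $z$ be within distance $\rho_1=\rho/(4T+4)$ of $[0,1]$. Since $\|\zeta'\|\le T+1$ and $\mathcal V$ is convex and contains $0$, we have $\operatorname{dist}(z\zeta',\mathcal V)<\rho/2$.

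Lemma 2 therefore applies to $z\mapsto g_\alpha(z\zeta',x)/c_\alpha$. The $l$th Taylor coefficient of $g_\alpha(z\zeta',x)$ is
$$\sum_{|\alpha'|=l}\phi_{h,\alpha'+\alpha}(x)\,\zeta^{\alpha'},$$
where $\alpha'$ is supported on $\mathcal I_0$. With a degree $k\le C\ell$ we approximate $g_\alpha$ within $c_\alpha\theta$. By (15), these errors sum to at most $2\theta$. This proves (6).

*Counting.* If $\alpha$ is supported outside $\mathcal I_0$ and $\lambda^\alpha\ge\theta$, then $|\alpha|\le\log_2(1/\theta)$. Let $\Gamma(\theta)$ consist of all $\alpha'+\alpha$, split as above, with
$$\lambda^\alpha\ge\theta,\qquad|\alpha'|+|\alpha|\le k+\log_2(1/\theta).$$
This set contains all the exponents used, and unused exponents get the coefficient zero. It is lower, because lowering an element outside $\mathcal I_0$ either increases its $\lambda_i$ or moves it into $\mathcal I_0$.

There are at most $\ell^C$ choices of $\alpha'$. By (15), there are at most $2\theta^{-q}$ choices of $\alpha$.

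Outside $\mathcal I_0$ we have $\log(1/\lambda_i)\ge\log2$, and $\log(1/\lambda_i)$ differs from $\log(1/\sigma_r)+\kappa_1j$ by a constant. Hence $w_i\le C\log(1/\lambda_i)$, and each $\alpha$ has total weight at most $C\ell$. This gives the remaining bounds in (7). ∎

### D. Proof of Theorem 7

*The model.* Let $\theta$ be small, and put
$$\delta=\theta^{1-q},\qquad t_0=\theta^2,\qquad\mathcal J=\{(r,j)\in\mathcal I:\sigma_re^{-\kappa j}\ge\theta\}.$$
Let $\mathcal R=\{r\ge1:\sigma_r\ge\theta\}$. We use the observable $\psi$ with threshold $\theta_\psi=\theta$, and the observables $b_r$, $r\in\mathcal R$, with thresholds $\theta_{b_r}=\theta/\sigma_r$. Write $P_h=P_h^{\theta_h}$ and $\varepsilon_h=4\theta_h^{1-q}$. The summability of $\sigma_r^q$ gives
$$\sum_{r\in\mathcal R}\sigma_r\varepsilon_{b_r}+\sum_{(r,j)\notin\mathcal J}\sigma_re^{-\kappa j}\le C\delta.\tag{16}$$

Write $p_j(y)=\sum_{k\le j}p_{j,k}y^k$. Define $\bar\zeta_{r,j}(\eta)=\sum_kp_{j,k}\eta_{r,k}$ for $(r,j)\in\mathcal J$, and let the other coefficients be zero. The map $\eta\mapsto\bar\zeta$ is triangular and injective. Since $\Gamma(\theta_h)$ is lower, the polynomial
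$$Q_h(\eta,x)=P_h(\bar\zeta(\eta),x)$$
has its exponents in $\Gamma(\theta_h)$. We use these polynomials in (9) and Lemma 6. The constant $B$ is chosen below, and until then no constant depends on it.

*The memory error.* Write $\zeta(t)=\zeta(0,t)$. By (10), for $(r,j)\in\mathcal J$,
$$\bar\zeta_{r,j}(t)=\int_0^tp_j\Big(\frac{s+t_0}{t+t_0}\Big)\bar u_r(s)\,ds,\qquad\zeta_{r,j}(t)=\int_0^tp_j\Big(\frac st\Big)u_r(s)\,ds.$$
Both $(0,0)$ coefficients equal $t$.

The two arguments of $p_j$ differ by at most $t_0/t$. Also $|p_j'|\le C(j+1)^3$ on $[0,1]$, and $j\le\kappa^{-1}\log(1/\theta)$. For small $\theta$, changing the argument in the second integral thus alters the retained coefficients of one channel by at most $\theta$ in $\ell_2$.

The remaining differences are Legendre coefficients of $y\mapsto(t+t_0)(\bar u_r-u_r)((t+t_0)y-t_0)$, extended by zero for negative times. Bessel's inequality gives, for $r\in\mathcal R$,
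$$\Big(\sum_{j:(r,j)\in\mathcal J}|\bar\zeta_{r,j}-\zeta_{r,j}|^2\Big)^{1/2}\le\theta+\sqrt{T+1}\,\|\bar u_r-u_r\|_{L_2[0,t]}.\tag{17}$$

*Stability.* Let $E(t)=\|\bar\zeta(t)-\zeta(t)\|$. Consider an initial time interval on which (9) has a solution and
$$E\le\rho/16,\qquad|\bar\zeta_{r,j}|\le Be^{-\kappa_1j}.\tag{18}$$
On this interval $\bar\zeta\in\mathcal D_B$. So (3), (4) and (6) yield
$$|\bar Q_h(\eta(t))-\langle h,\mu_t\rangle|\le\varepsilon_h+2e^{2T}E(t).\tag{19}$$
Insert (19) with $h=b_r$ into (17), and sum with the weights $\sigma_r$. The coefficients outside $\mathcal J$ are bounded by Lemma 4. Using (16), we obtain
$$E(t)\le C\delta+C\|E\|_{L_2[0,t]}.$$
Grönwall's inequality for $E^2$ now gives
$$E(t)\le C\delta.\tag{20}$$

If $(r,j)\in\mathcal J$, then $\theta/\sigma_r\le e^{-\kappa j}$. So (19) and (20) imply
$$|\bar u_r-u_r|\le C(\theta/\sigma_r)^{1-q}\le Ce^{-\kappa_1j}.$$
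By (17) and Lemma 4, it follows that $|\bar\zeta_{r,j}|\le C_1e^{-\kappa_1j}$. The constant $C_1$ is independent of $B$, because the right-hand side of (6) is.

Fix $B=C_0+C_1+1$, and take $\theta$ so small that the bound in (20) is less than $\rho/16$. Both inequalities in (18) hold strictly at $t=0$, and they remain strict for as long as (18) holds. They also keep $\eta$ bounded. By continuity, the solution exists and satisfies (18)–(20) on $[0,T]$.

*Accuracy and size.* By (19) with $h=\psi$, the output error is at most $C\delta$. Choose $\delta=c\varepsilon$. Lemma 6 and (7) give
$$M\le n^C\theta^{-q}\Big(1+\sum_r\sigma_r^q\Big),\qquad M\le n^C(1+|\mathcal R|)\,\mathcal N(Cn).$$
The first estimate is the second bound in (12), after increasing $C$. Counting singletons gives $1+|\mathcal R|\le\mathcal N(Cn)$. A bounded number of applications of Lemma 1(a) then turns the second estimate into $M\le\mathcal N(Cn)$. ∎

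### E. Proof of Theorem 8

Keep the notation and the value of $B$ from Appendix D. Let $V$ be spanned by the $\phi_{h,\alpha}$, where $h$ is $\psi$ or one of the $b_r$ with $r\in\mathcal R$, and $\alpha\in\Gamma(\theta_h)$. The count above bounds $\dim V$. Put
$$\bar u_r(s)=\langle b_r,\bar\mu_s\rangle,\qquad e(s)=\sum_r\sigma_r|\bar u_r(s)-u_r(s)|.$$

Fix $h$ and $t\le\bar T$, and define
$$\varphi_s=P_h(\zeta(s,t),\cdot)\in V,\qquad g_s=G_h(\zeta(s,t),\cdot).$$
By (4), we have $g_t=h$, $\langle g_0,\mu_0\rangle=\langle h,\mu_t\rangle$, and
$$\partial_sg_s+\sum_ru_r(s)L_rg_s=0.$$

By Lemma 4, $\zeta(s,t)+z\,\partial_s\zeta(s,t)$ belongs to $\mathcal D_B$ for all complex $z$ with $|z|\le c$. Thus (6) and Cauchy's estimate give, on $K$,
$$|\varphi_s-g_s|+|\partial_s(\varphi_s-g_s)|\le C\varepsilon_h,\qquad|L_r(\varphi_s-g_s)|\le\frac{\sigma_r\varepsilon_h}{\rho},\qquad|L_rg_s|\le\frac{\sigma_r}{\rho}.$$

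By (13), the function $s\mapsto\langle\varphi_s,\bar\mu_s\rangle$ is absolutely continuous and starts at $\langle\varphi_0,\mu_0\rangle$. Its derivative is
$$\Big\langle\partial_s\varphi_s+\sum_r\bar u_rL_r\varphi_s,\ \bar\mu_s\Big\rangle.$$
Since $\bar\mu_s$ is a probability measure and $|\bar u_r|\le1$, this derivative is bounded in modulus by $C\varepsilon_h+e(s)/\rho$. Therefore
$$|\langle h,\bar\mu_t-\mu_t\rangle|\le C\varepsilon_h+C\int_0^te(s)\,ds.\tag{21}$$

Sum (21) over $h=b_r$ with the weights $\sigma_r$, and use $|\bar u_r-u_r|\le2$ for the omitted channels. By (16), $e(t)\le C\delta+C\int_0^te$, so $e\le C\delta$. Now apply (21) to $\psi$ and take $\delta=c\varepsilon$. ∎

### F. Proof of Theorem 9

We construct a population in which one half broadcasts a waveform, while each agent in the other half correlates it with a waveform of its own.

Let $\mathcal J$ be any finite set of pairs $(r,j)$ with $r\ge1$. The state is $(\tau,z,\xi,y)$, it ranges over
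$$K=[0,1]\times S^1\times[-1,1]^{\mathcal J}\times[-1,1]^{\mathcal J}\subset\mathbb R^{3+2|\mathcal J|},$$
and the norm is the maximum norm. On $K_1$, all coordinates and $1-\tau$ have modulus less than $2$.

Let $\tilde p_j$ be the orthonormal Legendre polynomials on $[0,1-e^{-\sigma_0T/2}]$. They grow at most geometrically in $j$ on $|\tau|\le2$. We can therefore fix $\Lambda>1$, depending only on $\sigma_0$ and $T$, such that
$$\sum_{j\geq0}\Lambda^{-j-1}\max_{|\tau|\le2}|\tilde p_j(\tau)|\le\frac18,\qquad\frac{1}{\sigma_0(\Lambda^2-1)}\le\frac12.$$
With sums taken over the $j$ for which $(r,j)\in\mathcal J$, define
$$f_0=\frac{\sigma_0}{2}(1-\tau)\partial_\tau,\qquad b_r=\sum_j\Lambda^{-j-1}\xi_{r,j}\tilde p_j(\tau),$$
$$f_r=\sigma_r(1-\tau)\Big(\sum_j\Lambda^{-j-1}y_{r,j}\tilde p_j(\tau)\Big)(z_1\partial_{z_2}-z_2\partial_{z_1}).$$
Then $|b_r|\le1/4$ and $|f_r|\le\sigma_r$ on $K_1$, and $K$ is invariant. The system is thus admissible, and $\psi=(z_1+z_2)/4$ belongs to $\mathcal H$.

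Start all agents at $\tau=0$ and $z=(1,0)$. Put mass $1/2$ at a single parameter value $(\xi,0)$, and distribute the other half arbitrarily over parameter values $(0,y)$. Then
$$u_r(t)=\frac12\sum_j\Lambda^{-j-1}\xi_{r,j}\tilde p_j(\tau(t)),$$
whatever the distribution of the second half. The first half does not rotate. Since $(1-\tau)\,dt=2\,d\tau/\sigma_0$, orthonormality shows that by time $T$ an agent in the second half has rotated through the angle
$$\Theta(\xi,y)=\sum_{i\in\mathcal J}\omega_i\xi_iy_i,\qquad\omega_{r,j}=\frac{\sigma_r}{\sigma_0}\Lambda^{-2j-2}.$$
With $C_2=1+2\log\Lambda$, we have
$$\sum_i\omega_i\le\frac12,\qquad\sin\omega_i\ge\frac{\omega_i}{2}\ge e^{-C_2w_i},\qquad\prod_i\cos\omega_i\ge\frac12.\tag{22}$$

**Lemma 12.** Let $h$ be a continuous function of $z$. Suppose that in this system $\langle h,\mu_T\rangle$ is predicted within $\varepsilon$ from $M$ moments. Then there is a space $W\subset C([-1,1]^{\mathcal J})$, containing the constants and of dimension at most $M+1$, with the following property. For every $\xi$, the function
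$$F_\xi(y)=h\big(\cos\Theta(\xi,y),\sin\Theta(\xi,y)\big)$$
is within $2\varepsilon$ of $W$ in the uniform norm.

*Proof.* Let $W$ be spanned by $1$ and the functions $y\mapsto\phi_k(0,(1,0),0,y)$. Suppose that $F_\xi\notin W$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ of total variation $1$ that annihilates $W$ and satisfies $\langle F_\xi,\nu\rangle=\operatorname{dist}(F_\xi,W)$.

Its positive and negative parts each have mass $1/2$. Use them in turn as the second half of the population. The two initial distributions have the same moments, while their outputs differ by $\operatorname{dist}(F_\xi,W)$. This difference must be at most $2\varepsilon$. ∎

We also use the following fact. If $D$ orthonormal functions are each within $1/2$ of $W$ in $L_2$, then
$$\dim W\ge\tfrac34D.\tag{23}$$
Indeed, each projection onto $W$ has squared norm at least $3/4$, and these squared norms sum to at most $\dim W$.

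*Proof of (a).* Put $a=n/(4C_2)$ and $\mathcal J=\{i:w_i\le2a\}$. Apply Lemma 12 with $h=\psi$, and restrict $\xi$ and $y$ to $\{\pm1\}^{\mathcal J}$. There
$$e^{\mathrm i\Theta}=\prod_i(\cos\omega_i+\mathrm i\,\xi_iy_i\sin\omega_i).$$
For $S\subset\mathcal J$ write $y_S=\prod_{i\in S}y_i$. The average of $\xi_SF_\xi$ over all sign vectors $\xi$ equals
$$\pm\frac14\Big(\prod_{i\in S}\sin\omega_i\Big)\Big(\prod_{i\notin S}\cos\omega_i\Big)y_S,$$
and it is within $2\varepsilon$ of $W$.

If $S$ has total weight at most $2a$, then (22) shows that $y_S$ is within $16\varepsilon e^{2C_2a}=16\sqrt\varepsilon\le1/2$ of $W$. The functions $y_S$ are orthonormal for the uniform probability measure. By (23) and Lemma 1(a),(b),
$$M+1\ge\tfrac34\mathcal N(a)\ge\tfrac34\mathcal N(a/4)^2\ge\mathcal N(a/4)+1$$
for small $\varepsilon$.

*Proof of (b).* Take $\mathcal J=\{(r,0):1\le r\le k\}$, and put $\Omega=k\min_i\omega_i$. Then $ck^{1-\beta}\le\Omega\le1/2$. Choose $k\asymp\varepsilon^{-1/(\beta-1)}$ such that $2\varepsilon\le\Omega/100$.

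For $\xi'\in\{\pm1\}^k$ take $\xi_i=\xi_i'\Omega/(k\omega_i)$, so that $\Theta=\Omega\,\xi'\cdot y/k$. On $[-1/2,1/2]$ the derivative of $(\cos+\sin)/4$ lies between $1/12$ and $1/2$. Hence $\|F_\xi-1/4\|_\infty\le\Omega/2$. If two sign vectors differ in at least $k/4$ places, evaluation at one of them shows that the corresponding functions are at distance at least $\Omega/24$.

By the Gilbert–Varshamov bound there are at least $e^{k/8}$ sign vectors with this pairwise separation. Their approximants in $W$ lie in a ball of radius $\Omega$ and are $\Omega/50$-separated. Comparing volumes gives $e^{k/8}\le101^{M+1}$, and so $M+1\ge k/40$. ∎

### G. Proof of Theorem 11

*Proof of (a).* We add observables to the model of Appendix D. They do not feed back into (9), so (18) and (20) remain valid.

Let $h=H_l\circ\Pi$. By Lemma 3 and the convexity of $\mathcal V$, the function $\zeta\mapsto h(X(1;x,\zeta))$ is Lipschitz on $\mathcal V$ with constant $\Lambda_0=d_0ke^{2T}$. Extend it to all real inputs by
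$$\tilde G_h(\zeta,x)=\inf_{\zeta'\in\mathcal V}\big(h(X(1;x,\zeta'))+\Lambda_0\|\zeta-\zeta'\|\big).$$
The extension is $\Lambda_0$-Lipschitz in $\zeta$, and it is continuous in $x$ by Lemma 3.

Let $P_h$ be its tensor-product Bernstein polynomial on $[-B,B]^{\mathcal J}$, of degree $L$ in each variable. The approximation error is at most $\Lambda_0B|\mathcal J|/\sqrt L$. With $Q_h(\eta,x)=P_h(\bar\zeta(\eta),x)$, the estimates (18) and (20) give
$$|\bar Q_h(\eta(t))-\langle h,\mu_t\rangle|\le\Lambda_0\big(B|\mathcal J|/\sqrt L+C\theta^{1-q}\big).$$
We have $|\mathcal J|\le C\theta^{-q}$. So the right-hand side is at most $\varepsilon/(4J)$ for a choice of $1/\theta$ and $L$ bounded by fixed powers of $1/\varepsilon$.

The polynomial $Q_h$ has total degree at most $L|\mathcal J|$. Its exponents therefore lie in a lower set of size at most $(L|\mathcal J|+1)^{|\mathcal J|}$. Since $|\mathcal J|\le CnR(Cn)$, Lemma 6 gives a model of order at most $\exp(Cn^2R(Cn))$. Take $\bar c_l(t)=\bar Q_{H_l\circ\Pi}(\eta(t))$.

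The measure $\Pi_\#\mu_t$ is feasible in (14). Every probability measure $\nu$ on the cube is within $1/k$, in $W_1$, of the measure with mass $\langle H_l,\nu\rangle$ at the $l$th grid point. For two feasible measures these masses differ by at most $\varepsilon/(2J)$ each, so the two grid measures are within $\varepsilon/2$. Hence
$$W_1(\nu,\Pi_\#\mu_t)\le2/k+\varepsilon/2\le\varepsilon.$$

*Proof of (b).* Use the system of Appendix F with $\Pi=(z_1,0,\dots,0)$ and
$$a=\frac{n}{4C_2+4},\qquad\mathcal J=\{i:w_i\le a\},\qquad L=\big\lceil\pi e^{(C_2+1)a}\big\rceil.$$
The Chebyshev polynomial of degree $L$ is $L^2$-Lipschitz on $[-1,1]$. A prediction within $\varepsilon$ in $W_1$ therefore predicts its mean within $L^2\varepsilon$. By Lemma 12, each function $\cos(L\Theta(\xi,\cdot))$ is within $2L^2\varepsilon\le C\sqrt\varepsilon$ of $W$.

For $\mathbf k\in\{1,\dots,\lfloor e^a\rfloor\}^{\mathcal J}$ take $\xi_i=\pi\mathbf k_i/(L\omega_i)$, which lies in $[0,1]$ by (22). The resulting functions $\sqrt2\cos(\pi\mathbf k\cdot y)$ are orthonormal for the uniform probability measure on $[-1,1]^{\mathcal J}$. For small $\varepsilon$, (23) gives
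$$M+1\ge\tfrac34\lfloor e^a\rfloor^{|\mathcal J|}.$$
Since $|\mathcal J|\ge\lfloor a/2\rfloor R(a/2)$, the claim follows. ∎
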